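\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{On uniform convergence of multidimensional Markov diffusions under
two-sided bounds on the invariant density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether two-sided bounds on a density $\pi=e^{-V}$ on $\R^d$ decide if the
Langevin diffusion converges to it uniformly in the initial state. For even
densities with the Hessian of $V$ bounded below, we prove that the convergence is
uniform for all $C^2$ densities comparable with $\pi$ if and only if
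$\int^\infty r\,dr/V_*(r)<\infty$, where $V_*(r)=1\vee\inf_{|x|\ge r}V(x)$.
For every $d\ge2$ we construct an even strongly log-concave density for which this
integral diverges, although the diffusion is ultracontractive. Hence both uniform
ergodicity and ultracontractivity can be destroyed by a smooth factor which is
arbitrarily close to one and tends to one at infinity. Uniform ergodicity is
unstable in the same way for any smooth positive density in $d\ge2$, heavy-tailed
ones included, under a suitably chosen scalar diffusion coefficient.
\end{abstract}

\section{Introduction}

In Markov Chain Monte Carlo one would like a process to approach its target density
$\pi$ exponentially fast in total variation, with constants that do not depend on
the starting point. Manita and Veretennikov \cite{MV} considered this problem for
heavy-tailed densities on the half-line, under a distinctive restriction: the only
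quantitative information on $\pi$ is a two-sided bound, and nothing may be assumed
about the size of its derivative. Behind this restriction stands a general question.

\begin{quote}
{\em Is uniform convergence determined by the order of magnitude of $\pi$?
If not, which two-sided bounds do guarantee it?}
\end{quote}

In dimension one the answer to the first part is positive. For the Poincar\'e and
logarithmic Sobolev inequalities it is positive in every dimension, by the
Holley--Stroock principle \cite{HS}. We show that for uniform convergence it is
negative in every dimension $d\ge2$, even for the Langevin diffusion with an even,
strongly log-concave target. We also answer the second part for Langevin diffusions,
by an explicit integral test, when the reference density is even and the Hessian of
$-\ln\pi$ is bounded below.

The mechanism is the following. Fast oscillations of the density with a small
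amplitude act as a layered medium, and turn the effective drift by a small angle.
This suffices to send a process coming from far away into the valleys of the
potential, where it moves slowly, even if the original process misses them.

Section 2 recalls earlier results and Section 3 states three theorems. They are
proved in Sections 4, 5 and 6.

\section{Quick review: what two-sided bounds are known to give}

\subsection{The half-line}

A non-explosive diffusion on $\R_+$ with the generator $(2\pi)^{-1}(f^2\pi u')'$ and
with reflection at zero converges uniformly if and only if
\begin{equation}\label{mao}
\int_0^\infty\frac{1}{f^2(x)\pi(x)}\int_x^\infty\pi(y)\,dy\,dx<\infty ,
\end{equation}
see \cite{Mao}. Bounded factors do not affect this condition. It holds, and there is
no explosion, for $\pi\asymp(1+x)^{-m}$ and $f^2\asymp(1+x)^{m+1}$ with $m>1$; these
are the orders of magnitude used in \cite{MV}. Our generator contains the drift term
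$ff'$, which is absent in \cite{MV}. This term is needed: without it the invariant
density of the reflected process is proportional to $\pi/f^2$.

\subsection{Several dimensions}

Sufficient conditions of Lyapunov type involve the drift, and hence $\nabla\pi$. See
\cite{CG}, and for polynomial tails \cite{FR} and the recent work \cite{MX}.
Conditions which survive bounded perturbations come from Faber--Krahn and Nash
inequalities \cite{Gr,Cou}; for Markov chains this is the spectral profile bound
\cite{GMT}. Such inequalities are equivalent to ultracontractivity with a given
rate, provided that the rate is sufficiently regular \cite{Cou}. If the Hessian of
$-\ln\pi$ is bounded below, they follow from tail estimates \cite{Bob,Mil}; see also
\cite{KKR,RW} for ultracontractivity. Part (a) of Theorem \ref{t1} belongs to this
circle of ideas, and we prove it in order to have the exact form of the test. The new
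results are its converse, part (b), and Theorems \ref{t2} and \ref{t3}.

The closest negative results known to us concern graphs. Ding and Peres \cite{DP}
built a sequence of graphs whose total variation mixing times change by an unbounded
factor under a bounded change of the conductances. Hermon and Peres \cite{HP} showed
that factors $1+o(1)$ are enough, and Hermon \cite{Her} obtained sensitivity of the
$L^\infty$ mixing time. Kozma \cite{Koz} showed that the spectral profile bound is
not sharp in general. An earlier relative is Lyons' instability of the Liouville
property \cite{Ly}. The idea of diverting a process into slow regions which it would
otherwise avoid comes from \cite{DP,HP,Her}, where it relies on specially built
tree-like graphs. Here the space is Euclidean, the potential may be convex, and the
diversion is carried out for {\em every} density of our class which fails the test.

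\section{The setting \& main results}

Let $\pi=e^{-V}$ be a strictly positive probability density of class $C^2$ on $\R^d$.
We use the same letter for the measure. The Langevin diffusion for $\pi$ is
\begin{equation}\label{lang}
dY_t=dW_t-\tfrac12\nabla V(Y_t)\,dt,\qquad Y_0=\xi ,
\end{equation}
and its accelerated version, with a smooth scalar function $f>0$, is
\begin{equation}\label{acc}
dX_t=f(X_t)\,dW_t+\frac{\nabla(f^2\pi)}{2\pi}(X_t)\,dt,\qquad X_0=\xi .
\end{equation}
Neither equation depends on the normalisation of $\pi$. Both generators have the form
\begin{equation}\label{gen}
Lu=(2\pi)^{-1}\dv(\sigma\nabla u)
\end{equation}
with a symmetric positive definite $C^2$ matrix field $\sigma$. Such a diffusion is
recurrent if and only if there are compactly supported Lipschitz functions
$0\le\varphi_k\le1$ with $\varphi_k\to1$ and
$\int\sigma\nabla\varphi_k\cdot\nabla\varphi_k\,dx\to0$, see \cite[Section 1.6]{FOT}.
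This is always so for \eqref{lang}. A recurrent diffusion \eqref{gen} does not
explode and has the invariant measure $\pi$. Its semigroup $P_t$ has a continuous,
positive and symmetric density $p_t(x,y)$ with respect to $\pi$.

Let $\mu_t^\xi$ be the law of the process at time $t$, and let
$\|\mu-\nu\|_{TV}=\sup_A|\mu(A)-\nu(A)|$. The diffusion {\em converges uniformly} if
\[
\sup_\xi\|\mu_t^\xi-\pi\|_{TV}\le Ce^{-\lambda t},\qquad t\ge0,
\]
with some $C,\lambda>0$. It is {\em ultracontractive} if $p_t$ is bounded for every
$t>0$, which is a stronger property. By an {\em $\varepsilon$-perturbation} of $\pi$,
where $0<\varepsilon<1$, we mean a probability density
\[
\tilde\pi=h\pi,\qquad h\in C^\infty,\qquad |h-1|\le\varepsilon,\qquad
\lim_{|x|\to\infty}h(x)=1 .
\]
Objects built from $\tilde\pi$ in place of $\pi$ carry a tilde. In our negative
results uniformity fails as badly as it can:
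\begin{equation}\label{fail}
\sup_\xi\|\tilde\mu_t^\xi-\tilde\pi\|_{TV}=1\quad\mbox{for all }t\ge0 .
\end{equation}
Finally, put
\begin{equation}\label{J}
V_*(r)=1\vee\inf_{|x|\ge r}V(x),\qquad J(\pi)=\int_1^\infty\frac{r\,dr}{V_*(r)} .
\end{equation}

\begin{theorem}\label{t1}
Let $d\ge1$ and $\nabla^2V\ge-KI$ for some $K\ge0$. Consider the diffusion \eqref{lang}.

{\rm(a)} Let $J(\pi)<\infty$ and $\Lambda\ge1$. For every $C^2$ probability density
$\tilde\pi$ with $\Lambda^{-1}\pi\le\tilde\pi\le\Lambda\pi$ the diffusion is
ultracontractive, and
\[
\sup_{x,y}|\tilde p_t(x,y)-1|\le Ce^{-\lambda t},\qquad t\ge1,
\]
where $C,\lambda>0$ depend only on $\pi$ and $\Lambda$.

{\rm(b)} Let $J(\pi)=\infty$ and $\pi(-x)\equiv\pi(x)$. Then for every $\varepsilon$
there is an $\varepsilon$-perturbation of $\pi$ which satisfies \eqref{fail}.
\end{theorem}

\begin{theorem}\label{t2}
For every $d\ge2$ there is an even density $\pi=e^{-V}\in C^\infty(\R^d)$ with
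$\nabla^2V\ge I$ and $J(\pi)=\infty$ whose Langevin diffusion is ultracontractive.
So this diffusion converges uniformly, while for every $\varepsilon$ some
$\varepsilon$-perturbation of $\pi$ satisfies \eqref{fail}.
\end{theorem}

Consequently, for $d\ge2$ neither uniform convergence nor ultracontractivity is
equivalent to any condition on the measure and the Dirichlet form which is
insensitive to bounded factors. On the other hand, Theorem \ref{t1} shows that in our
class the Faber--Krahn method gives everything that such a condition can give. Let
$\lambda_\pi(\alpha)$ be the infimum of $\int|\nabla u|^2d\pi/\int u^2d\pi$ over
non-zero locally Lipschitz $u\ge0$ from $L^2(\pi)$ with $\pi(u>0)\le\alpha$.

\begin{corollary}\label{cor}
Let $\pi$ be even and $\nabla^2V\ge-KI$. For the diffusion \eqref{lang} the following
are equivalent:

{\rm(i)} $J(\pi)<\infty$;

{\rm(ii)} $\int_{0+}d\alpha/(\alpha\lambda_\pi(\alpha))<\infty$;

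{\rm(iii)} ultracontractivity holds for all $C^2$ densities $\tilde\pi\asymp\pi$;

{\rm(iv)} for some $\varepsilon$, uniform convergence holds for all
$\varepsilon$-perturbations of $\pi$.
\end{corollary}

The last theorem returns to accelerated diffusions. It applies, for example, to the
heavy-tailed densities $c(1+|x|^2)^{-m/2}$ with any $m>d$.

\begin{theorem}\label{t3}
Let $d\ge2$, and let $\pi$ be any strictly positive $C^\infty$ probability density on
$\R^d$. There is a positive $f\in C^\infty$ such that the diffusion \eqref{acc} is
recurrent and converges uniformly to $\pi$, while for every $\varepsilon$ there is an
$\varepsilon$-perturbation $\tilde\pi$ for which the diffusion \eqref{acc}, with the
same $f$, is recurrent and satisfies \eqref{fail}.
\end{theorem}

\section{Proof of Theorem \ref{t1}}

Steps 2--4 prove (a), and Steps 5--8 prove (b). The constants $c,C$ may depend on
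$\pi$ and may change from line to line. We write $B_r$ for the closed ball of radius
$r$ centred at zero, and $\tau_r$ for its hitting time.

\step{Step 1. Three standard facts.}

\begin{lemma}\label{basic}
Consider a recurrent diffusion \eqref{gen}.

{\rm(1)} If $\sup_\xi\E_\xi\tau_r<\infty$ for some $r>0$, then the diffusion converges
uniformly, and this supremum is finite for all $r>0$.

{\rm(2)} If
\begin{equation}\label{slow}
\sup_\xi\E_\xi\tau_r=\infty\quad\mbox{for all }r>0,
\end{equation}
then $\sup_\xi\|\mu^\xi_t-\pi\|_{TV}=1$ for all $t$.

{\rm(3)} If the diffusion is ultracontractive, then it has a spectral gap
$\lambda>0$, and $\sup|p_t-1|\le e^{-\lambda(t-1)}\sup p_1$ for $t\ge1$.
\end{lemma}

\begin{proof}
By the Markov property, $\inf_\xi\mu_t^\xi(B_r)\ge\delta$ implies
$\sup_\xi\E_\xi\tau_r\le t/\delta$. This gives the second claim of (1) once the first
is known. It also gives (2): if the supremum in (2) is at most $1-2\delta$, take $r$
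with $\pi(B_r)\ge1-\delta$. For the first claim of (1), choose $T$ with
$\PP_\xi(\tau_r\le T)\ge1/2$ for all $\xi$. Since $p_s(x,y)$ is bounded away from zero
on $[1,T+1]\times B_r\times B_r$, Doeblin's condition holds at time $T+1$. In (3) the
operator $P_1$ is Hilbert--Schmidt and its eigenvalue $1$ is simple. It remains to
write $P_t-\pi=P_{1/2}(P_{t-1}-\pi)P_{1/2}$ and to use
$\|P_{1/2}\|^2_{1\to2}=\|P_{1/2}\|^2_{2\to\infty}=\sup p_1$.
\end{proof}

Property \eqref{slow} depends only on the coefficients near infinity. So, to obtain
\eqref{fail} for every $\varepsilon$, it suffices to find {\em one} smooth $h>0$
which tends to one at infinity and for which the diffusion built from $h\pi$
satisfies \eqref{slow}. Indeed, we may cut off $h-1$ on a large ball, and then
restore the normalisation by adding a small multiple of a fixed function from
$C_0^\infty$.

\step{Step 2. A capacity bound.}
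Let $J(\pi)<\infty$. Since $V_*$ is non-decreasing,
$r^2/V_*(r)\le\frac83\int_{r/2}^rs\,ds/V_*(s)\to0$. Thus $V(x)/|x|^2\to\infty$. For
$v\ge1$ put
\[
R(v)=1\vee\sup\{|x|:V(x)\le v\},\qquad w(v)=\int_v^\infty R(u)^2u^{-3}\,du .
\]
Then $R(v)^2/v\to0$. If $1\le r<R(v)$, then $V_*(r)\le v$. Hence Fubini's theorem
gives $\int_1^\infty(R(v)^2-1)v^{-2}dv\le2J(\pi)$. Therefore $w$ is decreasing, and
\begin{equation}\label{w}
w(v)\ge\frac{R(v)^2}{2v^2},\qquad \int_1^\infty w(v)\,dv<\infty .
\end{equation}

We use the HWI inequality of Otto and Villani \cite{OV}. If $\nabla^2V\ge-KI$, and if
the probability measures $\pi$ and $\nu=\varrho\pi$ have finite second moments, then
\[
\int\ln\varrho\,d\nu\le
W_2(\nu,\pi)\Big(\int|\nabla\ln\varrho|^2d\nu\Big)^{1/2}+\frac K2W_2(\nu,\pi)^2 ,
\]
where $W_2$ is the quadratic Wasserstein distance.

Let $0\le g\le1$ be locally Lipschitz, with $\pi(g>0)\le\alpha\le e^{-1}$ and
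$\pi(g=1)\ge\alpha/2$. Take $\varrho=g^2/\int g^2d\pi$ and $v=\ln(1/\alpha)$. By
Jensen's inequality the entropy on the left is at least $v$. Since
$\varrho\le2/\alpha$,
\[
\int|x|^2d\nu\le R(2v)^2+\frac2\alpha\int_{V>2v}|x|^2e^{-V}dx
\le R(2v)^2+2\int|x|^2e^{-V/2}dx .
\]
So $W_2(\nu,\pi)\le CR(2v)$. If $\alpha\le\alpha_0$, with $\alpha_0$ small enough,
the term containing $K$ is at most $v/2$. As
$\int|\nabla\ln\varrho|^2d\nu\le8\alpha^{-1}\int|\nabla g|^2d\pi$, we get
\begin{equation}\label{cap}
\int|\nabla g|^2d\pi\ge\frac{c\,\alpha v^2}{R(2v)^2}
\ge\frac{c\,\alpha}{w(\ln(1/\alpha))},\qquad\alpha\le\alpha_0 .
\end{equation}

\step{Step 3. A Faber--Krahn inequality.}
Let $u\ge0$ be locally Lipschitz, with $\pi(u>0)\le\alpha\le\alpha_0$. Put
\[
\alpha_k=2^{-k}\alpha,\qquad t_k=\inf\{t\ge0:\pi(u>t)\le\alpha_k\},\qquad
\delta_k=t_{k+1}-t_k ,
\]
so that $t_0=0$. Whenever $\delta_k>0$, apply \eqref{cap} to
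$g=1\wedge((u-t_k)_+/\delta_k)$, with $\alpha_k$ in place of $\alpha$. Summation gives
$\sum_k\alpha_k\delta_k^2\le Cw(\ln(1/\alpha))\int|\nabla u|^2d\pi$. Further,
\[
\int u^2d\pi\le\sum_k\alpha_kt_{k+1}^2,\qquad
\sqrt{\alpha_k}\,t_{k+1}=\sum_{i\le k}2^{-(k-i)/2}\sqrt{\alpha_i}\,\delta_i .
\]
By Young's convolution inequality,
\begin{equation}\label{FK}
\int u^2d\pi\le Cw(\ln(1/\alpha))\int|\nabla u|^2d\pi .
\end{equation}

\step{Step 4. Proof of (a).}
We follow Grigor'yan \cite{Gr}. Let $u_t=\tilde P_tg$, where $g\ge0$ is bounded and
$\int g\,d\tilde\pi=1$. The function $y(t)=\int u_t^2d\tilde\pi$ satisfies
$y'=-\int|\nabla u_t|^2d\tilde\pi$. From $u^2\le(u-s)_+^2+2su$ with $s=y/4$ we get
$\int(u_t-y/4)_+^2d\tilde\pi\ge y/2$. Also $\pi(u_t>y/4)\le4\Lambda/y$. So, as long as
$y\ge4\Lambda/\alpha_0$, inequality \eqref{FK} yields
\[
y\le C\Lambda^2\,w\big(\ln(y/4\Lambda)\big)\,(-y') .
\]
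Hence for each $t>0$ either $y(t)<4\Lambda/\alpha_0$, or
$t\le C\Lambda^2\int_{\ln(y(t)/4\Lambda)}^\infty w(v)\,dv$. By \eqref{w} this bounds
$y(t)$, and thus $\sup\tilde p_{2t}$, in terms of $t$, $\pi$ and $\Lambda$ only. The
case $\tilde\pi=\pi$ is included, so $\pi$ has a spectral gap. The gap of $\tilde\pi$
is at least $\Lambda^{-2}$ times that of $\pi$. Lemma \ref{basic}(3) now gives (a).

\step{Step 5. One layered shell.}
The next lemma is the core of the proof. It turns any point where $V$ is not too
large into a delay for the process, for a whole hemisphere of initial states. Put
\[
T(z)=\frac{|z|^2}{|z|^2+V_+(z)},\qquad V_+=V\vee0 .
\]

\begin{lemma}\label{shell}
Let $\nabla^2V\ge-KI$ and $0<\kappa\le1/100$. There is $c_\kappa>0$, depending only on
$\kappa$ and $\pi$, with the following property. Let $R=|z|\ge1$,
$\rho=\kappa R/8$ and
\[
S(z,\kappa)=\{x:\ \kappa\rho/16<|x|<2\rho\}.
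\]
Then there is $h\in C^\infty$, with $|h-1|\le5\sqrt\kappa$ and with $h-1$ supported in
$\{\rho/2<|x|<\rho\}$, such that the exit time $\tau$ from $S(z,\kappa)$ of the
Langevin diffusion for $h\pi$ satisfies
\[
\E_x\tau\ge c_\kappa T(z)\qquad\mbox{whenever}\quad|x|=\rho,\quad x\cdot z\ge0 .
\]
\end{lemma}

\noindent{\em Proof.} Write $r=|x|$, $\omega=x/r$ and $e=z/R$. Fix
$\zeta\in C_0^\infty((1/2,1))$ with $0\le\zeta\le1$ and $\int\zeta^2=1/4$. Let
\[
g(r)=\kappa\zeta^2(r/\rho),\qquad
F(x)=\frac12|x-z|^2+R\int_r^\infty g(u)\,du,\qquad
\phi(x)=|x|+2\,x\cdot e .
\]
Here $F$ will be a test function, and the level sets of $\phi$ will be the layers.
All computations take place in the closure of $S=S(z,\kappa)$. We have
\[
\nabla F=(r-Rg)\,\omega-Re,\qquad \ell:=\nabla\phi=\omega+2e,\qquad1\le|\ell|\le3 .
\]
Since $|r-Rg|\le\kappa R$,
\[
-\ell\cdot\nabla F=R(2+\omega\cdot e)-(r-Rg)(1+2\,\omega\cdot e)\ge(1-3\kappa)R .
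\]
Define
\[
s=\frac{Rg}{1+2r/R},\qquad \gamma=1-\frac{2s}R\in(0,1],\qquad
\theta=\frac{s\,|\ell|^2}{-\ell\cdot\nabla F}\in[0,10\kappa].
\]
Comparing the coefficients of $\omega$ and $e$, we obtain the key identity
\begin{equation}\label{key}
\nabla F-\theta\,\frac{\ell\cdot\nabla F}{|\ell|^2}\,\ell
=\nabla F+s\ell=\gamma\,(x-z).
\end{equation}
Put $b=\sqrt{\theta(2-\theta)}\le5\sqrt\kappa\le1/2$. This function is smooth, because
$\theta$ is the product of $\zeta^2(r/\rho)$ and a smooth positive function. With a
large $N$ to be chosen, set
\[
H(x,y)=1+b(x)\cos y,\qquad h(x)=H(x,N\phi(x)).
\]
Let $\langle\cdot\rangle$ denote the mean over a period in $y$. Then
$\langle H\rangle=1$ and $\langle1/H\rangle^{-1}=\sqrt{1-b^2}=1-\theta$.

\step{Step 6. Correctors and the delay.}
The generator $\tilde L$ of the Langevin diffusion for $h\pi$ is given by
$2h\tilde Lu=\dv(h\nabla u)-h\nabla V\cdot\nabla u$. We correct $F$ by the two-scale
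expansion of homogenization theory \cite{BLP}:
\[
F_N(x)=F(x)+N^{-1}F_1(x,N\phi(x))+N^{-2}F_2(x,N\phi(x)).
\]
Take
\[
F_1(x,y)=\frac{\ell\cdot\nabla F}{|\ell|^2}\int_0^y\Big(\frac{1-\theta}{H(x,y')}-1\Big)dy',
\qquad \Phi=H\,(\nabla F+\ell\,\partial_yF_1).
\]
The function $F_1$ is periodic in $y$. The product
$\ell\cdot\Phi=(1-\theta)\,\ell\cdot\nabla F$ does not depend on $y$, and
$\langle\Phi\rangle=\gamma(x-z)$ by \eqref{key}. For a smooth periodic $F_2$,
\[
h\nabla F_N=\Phi+N^{-1}H(\nabla_xF_1+\ell\,\partial_yF_2)+N^{-2}H\nabla_xF_2
\qquad\mbox{at }y=N\phi(x).
\]
In the divergence of this field the term $N\partial_y(\ell\cdot\Phi)$ vanishes. So,
uniformly on $S$ as $N\to\infty$,
\begin{gather*}
2h\tilde LF_N=Q+\partial_y\big(H|\ell|^2\partial_yF_2\big)+O(1/N),\\
Q:=\dv_x\Phi-\nabla V\cdot\Phi+\partial_y(H\,\ell\cdot\nabla_xF_1).
\end{gather*}
Let $Q'$ be obtained from $Q$ by replacing $\nabla V$ with a smooth approximation so
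close that $|Q-Q'|\le1$. Two integrations in $y$ give a smooth periodic solution of
\[
\partial_y\big(H|\ell|^2\partial_yF_2\big)=\langle Q'\rangle-Q',\qquad F_2(x,0)=0 .
\]
Both correctors vanish when $r/\rho$ is outside the support of $\zeta$. Fix $N$ so
large that
\[
2h\tilde LF_N\le\langle Q\rangle+3
=\dv\big(\gamma(x-z)\big)+\gamma\,(z-x)\cdot\nabla V(x)+3\quad\mbox{on }S .
\]
As $\gamma$ is a function of $r/R$ which depends only on $\kappa$, the divergence is
at most $C_\kappa$. The bound on the Hessian gives $V(x)\ge-CR^2$ on $S$, and
\[
(z-x)\cdot\nabla V(x)\le V(z)-V(x)+\tfrac K2|z-x|^2\le V_+(z)+CR^2 .
\]
Since $h\ge1/2$, we conclude that $\tilde LF_N\le V_+(z)+C_\kappa R^2$ on $S$.

To deal with exits through the outer sphere, add the $C^2$ function
$G=4R\rho^{-2}(r-\rho)_+^3$. On its support $h=1$, and
$-\omega\cdot\nabla V\le|\nabla V(0)|+Kr$. Hence $\tilde LG\le C_\kappa R^2$ on $S$.
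Thus $\Psi=F_N+G-R^2/2$ satisfies
\[
\tilde L\Psi\le C_\kappa\big(R^2+V_+(z)\big)\quad\mbox{on }S .
\]
We have $F_N=F$ on the three spheres below, and $\kappa R=8\rho$. Therefore
\begin{align*}
\Psi&\le\rho^2/2 &&\mbox{if }\ r=\rho,\ x\cdot z\ge0,\\
\Psi&\ge-\kappa R\rho/16+\kappa R\rho/4=3\rho^2/2 &&\mbox{if }\ r=\kappa\rho/16,\\
\Psi&\ge-2R\rho+4R\rho\ge3\rho^2/2 &&\mbox{if }\ r=2\rho .
\end{align*}
By Dynkin's formula, $\rho^2\le C_\kappa(R^2+V_+(z))\,\E_x\tau$. This proves Lemma
\ref{shell}. \hfill$\square$

\step{Step 7. Choice of the points.}
Let $J(\pi)=\infty$. For $k\ge0$ let $z_k$ minimise $V$ on
$\{2^k\le|x|\le2^{k+1}\}$, and put $v_k=1\vee V(z_k)$. Then
$1/V_*(2^k)\le\sum_{l\ge k}1/v_l$, and so
\[
J(\pi)\le\frac32\sum_k\frac{4^k}{V_*(2^k)}\le2\sum_l\frac{4^l}{v_l}.
\]
Since $T(z_k)\ge\frac12\min(1,4^k/v_k)$, we get $\sum_kT(z_k)=\infty$.

For a fixed $\kappa$, the shells $S(z_k,\kappa)$ have disjoint closures when $k$ runs
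over one residue class modulo a large integer. The series diverges along at least one
such class. Hence outside any given ball there are finitely many disjoint shells
$S(z_k,\kappa)$ for which $\sum T(z_k)$ is as large as we please.

\step{Step 8. Proof of (b).}
We construct, for $n=1,2,\dots$, disjoint annuli $D_n=\{a_n<|x|<b_n\}$ with
$a_n\to\infty$, points $\xi_n\in D_n$, and functions $h_n$ with
$h_n-1\in C_0^\infty(D_n)$. Let $b_0=0$, $a_n=b_{n-1}+1$ and $\kappa=1/(100n)$. By
Step 7, choose finitely many disjoint shells outside $B_{a_n}$ with
$c_\kappa\sum T(z_k)>2n$. Take a point $\xi_n$ beyond the outermost one.

We apply Lemma \ref{shell} to these shells one by one, from the outside inwards.
Consider the current shell $S(z,\kappa)$ and its radius $\rho$. The process started
at $\xi_n$ hits $B_\rho$ almost surely. The law of the hitting point depends only on
the coefficients outside $B_\rho$, and these have already been fixed. So for at least
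one choice of the sign, this point lies in the half-space $\{\pm\,x\cdot z\ge0\}$
with probability at least $1/2$. Apply the lemma to $\pm z$ with this sign. The shell
is the same, and $T(-z)=T(z)$ because $\pi$ is even.

Let $h_n$ be the product of the functions so obtained. The times spent in different
shells add up. By the strong Markov property, the diffusion for $h_n\pi$ satisfies
\[
\E_{\xi_n}\tau_{a_n}\ge\tfrac12\,c_\kappa\sum T(z_k)>n .
\]
By monotone convergence there is $b_n>|\xi_n|$ such that the mean exit time from
$D_n$, starting at $\xi_n$, also exceeds $n$.

Finally, put $h=\prod_nh_n$. This function is smooth and positive, and it tends to one
at infinity. It equals $h_n$ on $D_n$, so the diffusion for $h\pi$ satisfies
\eqref{slow}. In view of Step 1, Theorem \ref{t1} is proved. \hfill$\square$

\medskip\noindent{\em Proof of Corollary \ref{cor}.}
The implication (i)$\Rightarrow$(ii) follows from \eqref{w} and \eqref{FK}. Step 4 with
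$w(v)=1/\lambda_\pi(e^{-v})$ gives (ii)$\Rightarrow$(iii). Lemma \ref{basic}(3) gives
(iii)$\Rightarrow$(iv), and Theorem \ref{t1}(b) gives (iv)$\Rightarrow$(i).
\hfill$\square$

\section{Proof of Theorem \ref{t2}}

We build a convex potential with infinitely many long valleys. The times needed to
descend them have an infinite sum, but no gradient trajectory is delayed in more than
one. Guiding a convex gradient flow by nested convex sets is a known device, cf.\
\cite{DLS}.

\step{Step 1. The potential.}
Let first $d=2$. Fix a smooth convex function $\chi$ with $\chi=0$ on $(-\infty,0]$
and $\chi'=1$ on $[1,\infty)$. Choose orthonormal bases $(e_k,n_k)$, $k\ge1$, so that
the angle between $e_k$ and $e_{k+1}$ is $90^\circ$ for odd $k$ and $45^\circ$ for
even $k$. Let $s_k=1/k$ for odd $k$ and $s_k=2^{-k}$ for even $k$. Put
\begin{equation}\label{U}
U(x)=\frac{|x|^2}2+\sum_{k\ge1}
\Big(g_k\,\chi(|x|-\rho_k)+G_k\,\chi(|x\cdot n_k|-\rho_k)\Big).
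\end{equation}
We call the term with $G_k$ the $k$-th wall.

The constants are defined by induction, starting from $\rho_1=1$. Write
\[
r_k=\rho_k+1,\qquad A_k=2r_k^2+3,\qquad S_k=\sum_{i<k}(g_i+G_i).
\]
Given $\rho_k$ and $S_k$, take $g_k$ so large that, with $\rho_{k+1}:=s_kg_k$,
\begin{equation}\label{par}
g_k\ge S_k,\qquad g_k\ge2^k(A_k+3),\qquad\rho_{k+1}\ge10A_k,\qquad
\frac{S_k\ln r_{k+1}}{g_k}\le\frac1{4r_k}.
\end{equation}
Then put
\[
\delta_k=\frac{2^{-k}}{r_{k+1}+S_k+g_k},\qquad G_k=\frac{r_{k+1}+3}{\delta_k}.
\]
The sum in \eqref{U} is locally finite. So $U$ is smooth and even, and
$\nabla^2U\ge I$. Let $V=U+\mathrm{const}$ be normalised.

For odd $k$ and $z=\rho_{k+1}e_k$, the $k$-th wall and all terms with larger indices
vanish at $z$. Hence
\[
U(z)\le|z|^2/2+(S_k+g_k)|z|\le(2k+\tfrac12)\rho_{k+1}^2 .
\]
So for large odd $k$ we have $V_*\le3k\rho_{k+1}^2$ on $[\rho_{k+1}/2,\rho_{k+1}]$, and
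this interval contributes at least $1/(8k)$ to \eqref{J}. Thus $J(\pi)=\infty$.

\step{Step 2. One stage of the gradient flow.}
Let $\dot x=-\nabla U(x)$. The gradient of each term of \eqref{U} has a non-negative
scalar product with $x$. Hence $|x|$ decreases, and
\begin{equation}\label{rad}
\frac{d|x|}{dt}\le-g_k\quad\mbox{when }|x|\ge r_k .
\end{equation}
The part of a trajectory lying in $\{r_k\le|x|\le r_{k+1}\}$ will be called its stage
$k$. Stages are passed in decreasing order. By \eqref{rad}, stage $k$ lasts at most
$s_k$.

\begin{lemma}\label{stage}
Let stage $k$ begin at a point $y$ and end at $y'$, where $|y'|=r_k$.

{\rm(A)} The stage lasts at most $\delta_k+(|y\cdot e_k|+3)/g_k$.

{\rm(B)} If $|y\cdot e_k|\ge A_k$, then $|y'\cdot n_k|\le1$.

{\rm(C)} If $|y\cdot e_k|\le1$, then $|y'\cdot e_k|\le8$.
\end{lemma}

\begin{proof}
Terms with indices above $k+1$ vanish during the stage. The two terms with the index
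$k+1$ act only while $\rho_{k+1}\le|x|\le\rho_{k+1}+1$, and the gradient $v$ of each
of them satisfies $x\cdot v\ge\rho_{k+1}|v|$. So the sum of the norms of these two
gradients is at most $-2\,d|x|/dt$, and its time integral is at most $2$. The
remaining terms, apart from the $k$-th wall, have gradients of total norm at most
$r_{k+1}+S_k+g_k$. Therefore, within the time $\delta_k$, all terms other than the
$k$-th wall move the point by at most $3$.

While $|x\cdot n_k|>r_k$, the stage is not over, and the $k$-th wall reduces
$|x\cdot n_k|$ with the speed $G_k$. By the choice of $G_k$, the first moment $t_0$ at
which $|x\cdot n_k|\le r_k$, counted from the beginning of the stage, is at most
$\delta_k$. This wall does not change $x\cdot e_k$, so
$|(x(t_0)-y)\cdot e_k|\le3$. Thus $|x(t_0)|\le r_k+|y\cdot e_k|+3$, and \eqref{rad}
gives (A).

In the case (B), the angle between $x(t_0)$ and the line $\R e_k$ is at most
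$r_k/(A_k-3)=1/(2r_k)$. The radial terms do not change this angle, and the $k$-th wall
does not increase it. The wall $k+1$ changes it by at most
$2/\rho_{k+1}\le1/(4r_k)$. By \eqref{rad} and \eqref{par}, the walls with indices
below $k$ change it by at most
\[
\int\frac{S_k\,dt}{|x|}\le\frac{S_k}{g_k}\ln r_{k+1}\le\frac1{4r_k}.
\]
So the final angle is at most $1/r_k$, which proves (B).

In the case (C), neither the radial terms nor the $k$-th wall increase
$|x\cdot e_k|$. By (A), the other walls add at most
$2+S_k(\delta_k+4/g_k)\le7$.
\end{proof}

\step{Step 3. The flow comes down from infinity at once.}
Suppose that an odd stage $k\ge3$ falls under (B) or (C). Then one of the two
coordinates of $y'$ in the basis $(e_k,n_k)$ is at most $8$ in absolute value. The
line $\R e_{k-1}$ is a diagonal of this basis, so
\[
|y'\cdot e_{k-1}|\ge(r_k-16)/\sqrt2\ge A_{k-1}.
\]
Hence stage $k-1$ falls under (B). Since $n_{k-1}=\pm e_{k-2}$, stage $k-2$ then falls
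under (C). By induction, so do all subsequent odd stages.

It follows that on each trajectory at most one odd stage falls under (B). By (A) and
\eqref{par}, any other odd stage $i$ lasts at most $2^{1-i}$. An even stage $i$ lasts
at most $s_i=2^{-i}$. So every trajectory enters $B_{r_k}$ by the time
$1/k+2^{2-k}$. As $k$ is arbitrary,
\begin{equation}\label{down}
\sup_{x(0)}|x(t)|<\infty\quad\mbox{for every }t>0 .
\end{equation}

For $d\ge3$ add $\sum_{i\ge3}(x_i^2/2+x_i^4)$ to $U$. The new coordinates evolve
separately and satisfy $|x_i(t)|\le(8t)^{-1/2}$. So \eqref{down} and
$J(\pi)=\infty$ remain true.

\step{Step 4. From the flow to the diffusion.}
This step follows the method of \cite{RW}. Let $Y$ solve \eqref{lang}, let
$\dot x_t=-\frac12\nabla V(x_t)$ with $x_0=\xi$, and fix $s>0$. The function
\[
u(t,y)=(s+t)^{-d/2}\exp\big(|y|^2/(2(s+t))\big)
\]
satisfies $\partial_tu+\frac12\Delta u=0$, and $\nabla u$ is a positive multiple of
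$y$. Since $\nabla V$ is monotone, $u(t,Y_t-x_t)$ is a supermartingale. Hence
\begin{equation}\label{gauss}
\E_\xi\exp\big(|Y_s-x_s|^2/(4s)\big)\le2^{d/2}.
\end{equation}
For convex $V$, Wang's Harnack inequality \cite{Wang} states, in our normalisation,
that
\[
(P_tg(x))^2\le P_t(g^2)(y)\,\exp(|x-y|^2/t)
\]
for all $x,y$, all $t>0$ and all bounded $g$. Integrating over $y\in B_1$ against
$\pi$, we get $|P_tg(x)|\le C_t\|g\|_{L^2(\pi)}\exp(|x|^2/t)$. Take $t=8s$ and use
\eqref{gauss}:
\[
|P_{9s}g(\xi)|\le C_{8s}\|g\|_{L^2(\pi)}\,\E_\xi e^{|Y_s|^2/(8s)}
\le2^{d/2}C_{8s}\|g\|_{L^2(\pi)}\,e^{|x_s|^2/(4s)} .
\]
By \eqref{down} the right hand side is bounded in $\xi$. So $P_{9s}$ maps $L^2(\pi)$
boundedly into $L^\infty$ for every $s>0$, and the diffusion is ultracontractive. The
last sentence of Theorem \ref{t2} follows from Lemma \ref{basic}(3) and Theorem
\ref{t1}(b). \hfill$\square$

\section{Proof of Theorem \ref{t3}}

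\step{Step 1. A matrix coefficient.}
Let $\pi_0$ be the density of Theorem \ref{t2}, and let $h_0$ be the function built
for it in Step 8 of Section 4. By the theorem of Greene and Shiohama \cite{GS}, any
two smooth positive probability densities on $\R^d$ are mapped one to the other by a
$C^\infty$ diffeomorphism. Let $\Theta$ map $\pi_0$ to $\pi$, and put
\[
\sigma=\pi\cdot\big(D\Theta\,D\Theta^{*}\big)\circ\Theta^{-1},\qquad
h=h_0\circ\Theta^{-1}.
\]
The function $h$ tends to one at infinity. The images under $\Theta$ of the Langevin
diffusions for $\pi_0$ and $h_0\pi_0$ have the generators \eqref{gen} with the pairs
$(\pi,\sigma)$ and $(h\pi,h\sigma)$. Both are recurrent. The first has bounded mean
hitting times of balls, and the second satisfies \eqref{slow}.

By the recurrence criterion and Lemma \ref{basic}(1), these properties survive any
smooth positive definite modification of $\sigma$ on a compact set. In particular, we
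may assume that $\sigma$ is a scalar matrix on $B_3$. It remains to make it scalar
everywhere.

Put $R_0=2$, and choose $R_k\uparrow\infty$ so fast that the following holds in
$D_k=\{R_{k-1}+1<|x|<R_k\}$ for $s=\sigma$:

\smallskip
(I) the solution of $\dv(s\nabla v)=0$, equal to $1$ on the inner sphere and to $0$ on
the outer one, satisfies $\int_{D_k}s\nabla v\cdot\nabla v\,dx<1/k$;

(II) the solution of $\dv(hs\nabla v)=-2h\pi$ with zero boundary values, which is the
mean exit time for the pair $(h\pi,hs)$, satisfies $\sup v>k$.

\smallskip\noindent
This is possible by recurrence and by \eqref{slow}, respectively.

\step{Step 2. Scalar approximations.}
Consider symmetric matrix fields $s_n$ on a bounded domain, with common upper and
lower ellipticity bounds. They {\em $G$-converge} to $s$ if the following holds in
every subdomain: whenever $v_n\to v$ weakly in $H^1$ and $\dv(s_n\nabla v_n)$ is
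bounded in $L^2$, we have $s_n\nabla v_n\to s\nabla v$ weakly in $L^2$. This
convergence is metrizable, and it is implied by convergence almost everywhere
\cite{JKO}. By the theorem of Marino and Spagnolo \cite{MS}, every bounded, uniformly
elliptic, symmetric field is a $G$-limit of scalar fields $\beta_nI$. After
mollification, the functions $\beta_n$ may be taken smooth.

We construct smooth fields $\sigma_k$, with $\sigma_0=\sigma$, which are scalar on
$B_{R_k+1/2}$ and equal to $\sigma$ outside $B_{R_k+1}$. Given $\sigma_{k-1}$, let
$\beta_nI$ $G$-converge to it in the annulus $\{R_{k-1}<|x|<R_k+1\}$. Put
\[
s_n=\eta_n\beta_nI+(1-\eta_n)\sigma_{k-1},
\]
where $0\le\eta_n\le1$ is smooth, is compactly supported in this annulus, and equals
one at distances above $1/n$ from its boundary. Then $s_n$ $G$-converges to
$\sigma_{k-1}$ in every ball. For $n\ge3$ it is scalar on $B_{R_k+1/2}$.

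Since $\sigma_{k-1}=\sigma$ in $D_k$, the solutions in (I) and (II) for $s_n$ converge
weakly in $H^1(D_k)$ to those for $\sigma$. In (II) we use that
$\dv(s_n\nabla v_n)=-2\pi-\nabla\ln h\cdot s_n\nabla v_n$ is bounded in $L^2$. The
energy in (I) converges too, because it equals
$\int s_n\nabla v_n\cdot\nabla\psi\,dx$ for any fixed smooth $\psi$ with the same
boundary values. So (I) and (II) hold in $D_k$ for $s=s_n$ when $n$ is large.

\step{Step 3. Convergence of the mean hitting times.}
Let $u[s](\xi)=\E_\xi\tau_1$ for the pair $(\pi,s)$. Write $u=u[\sigma_{k-1}]$ and
$u_n=u[s_n]$. By Step 1 each of these functions is bounded. They vanish on $B_1$ and
solve $\dv(s\nabla u[s])=-2\pi$ outside it. We claim that $u_n\to u$ uniformly on
$\R^d$.

Let $M_n=1\vee\sup u_n$. By the De Giorgi--Nash and Caccioppoli estimates
\cite[Chapter 8]{GT}, every subsequence has a further one along which $1/M_n\to a$,
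and $u_n/M_n\to v$ locally uniformly and weakly in $H^1_{loc}$. The limit is bounded,
vanishes on $B_1$, and solves $\dv(\sigma_{k-1}\nabla v)=-2a\pi$ outside $B_1$. By
recurrence and optional stopping, $v=au$. So $(u_n-u)/M_n\to0$ locally uniformly.

Outside $B_{R_k+1}$ this difference is a bounded harmonic function of the recurrent
diffusion $(\pi,\sigma)$. Hence its absolute value there does not exceed its maximum
on the boundary sphere, and $(u_n-u)/M_n\to0$ uniformly on $\R^d$. If $a=0$, this
contradicts the equality $\sup u_n/M_n=1$, valid for large $n$. So $a>0$, and the
claim follows.

We now put $\sigma_k=s_n$, with $n$ so large that (I) and (II) hold in $D_k$ and
\[
\sup u[\sigma_k]\le\sup u[\sigma_{k-1}]+2^{-k}.
\]

\step{Step 4. Conclusion.}
Later steps do not change $\sigma_k$ on $B_{R_k}$. So the fields $\sigma_k$ converge to
a smooth positive scalar field, which we write as $s=f^2\pi I$. It satisfies (I) and
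(II) for all $k$. By (I), the diffusions \eqref{acc} for $\pi$ and for $h\pi$ are
recurrent. For the first one, the mean exit time from $\{1<|x|<R_k\}$ is at most
$\sup u[\sigma_k]\le\sup u[\sigma]+1$. Letting $k\to\infty$ and using Lemma
\ref{basic}(1), we see that it converges uniformly. By (II), the second one satisfies
\eqref{slow}. Step 1 of Section 4 completes the proof. \hfill$\square$

\begin{remark}
The evenness of $\pi$ was used only for the choice of the sign in Step 8 of Section 4.
Without it, the same proof gives Theorem \ref{t1}(b) whenever the integral \eqref{J}
diverges for the function $\max(V(x),V(-x))$ in place of $V$. We do not claim that
$J(\pi)<\infty$ is necessary for general asymmetric densities.
\end{remark}

\begin{remark}
The perturbations in Theorem \ref{t2} must have unbounded gradients. If $\nabla\ln h$
is bounded, the monotonicity of $\nabla V$ and Gronwall's inequality give
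$\sup_\xi\E_\xi|\tilde Y_1-x_1|^2<\infty$. Then \eqref{down} and Lemma \ref{basic}
show that the convergence stays uniform. So for this density, information on the
derivative settles a question which two-sided bounds leave undecided, however tight
they are.
\end{remark}

\begin{remark}
The coefficient $f$ in Theorem \ref{t3} is specially constructed and oscillates
rapidly. The theorem makes no claim about power-like coefficients such as those in
\cite{FR,MX}. It shows that for $d\ge2$ the diffusions \eqref{acc} admit no general
criterion which, like \eqref{mao}, sees only the orders of magnitude of $f$ and $\pi$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BLP} A. Bensoussan, J.-L. Lions, G. Papanicolaou, Asymptotic Analysis for
Periodic Structures, North-Holland, Amsterdam, 1978.

\bibitem{Bob} S.G. Bobkov, Isoperimetric and analytic inequalities for log-concave
probability measures, Ann. Probab. 27 (1999), 1903--1921.

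\bibitem{CG} P. Cattiaux, A. Guillin, Hitting times, functional inequalities, Lyapunov
conditions and uniform ergodicity, J. Funct. Anal. 272 (2017), 2361--2391.

\bibitem{Cou} T. Coulhon, Ultracontractivity and Nash type inequalities, J. Funct.
Anal. 141 (1996), 510--539.

\bibitem{DLS} A. Daniilidis, O. Ley, S. Sabourau, Asymptotic behaviour of
self-contracted planar curves and gradient orbits of convex functions, J. Math. Pures
Appl. 94 (2010), 183--199.

\bibitem{DP} J. Ding, Y. Peres, Sensitivity of mixing times, Electron. Commun. Probab.
18 (2013); arXiv:1304.0244.

\bibitem{FR} G. Fort, G.O. Roberts, Subgeometric ergodicity of strong Markov
processes, Ann. Appl. Probab. 15 (2005), 1565--1589.

\bibitem{FOT} M. Fukushima, Y. Oshima, M. Takeda, Dirichlet Forms and Symmetric Markov
Processes, 2nd ed., de Gruyter, Berlin, 2011.

\bibitem{GT} D. Gilbarg, N.S. Trudinger, Elliptic Partial Differential Equations of
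Second Order, 2nd ed., Springer, Berlin, 1983.

\bibitem{GMT} S. Goel, R. Montenegro, P. Tetali, Mixing time bounds via the spectral
profile, Electron. J. Probab. 11 (2006), 1--26.

\bibitem{GS} R.E. Greene, K. Shiohama, Diffeomorphisms and volume-preserving
embeddings of noncompact manifolds, Trans. Amer. Math. Soc. 255 (1979), 403--414.

\bibitem{Gr} A. Grigor'yan, Heat kernel upper bounds on a complete non-compact
manifold, Rev. Mat. Iberoamericana 10 (1994), 395--452.

\bibitem{Her} J. Hermon, On sensitivity of uniform mixing times, Ann. Inst. Henri
Poincar\'e Probab. Stat. 54 (2018), 234--248.

\bibitem{HP} J. Hermon, Y. Peres, On sensitivity of mixing times and cutoff, Electron.
J. Probab. 23 (2018).

\bibitem{HS} R. Holley, D. Stroock, Logarithmic Sobolev inequalities and stochastic
Ising models, J. Stat. Phys. 46 (1987), 1159--1194.

\bibitem{JKO} V.V. Jikov, S.M. Kozlov, O.A. Oleinik, Homogenization of Differential
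Operators and Integral Functionals, Springer, Berlin, 1994.

\bibitem{KKR} O. Kavian, G. Kerkyacharian, B. Roynette, Quelques remarques sur
l'ultracontractivit\'e, J. Funct. Anal. 111 (1993), 155--196.

\bibitem{Koz} G. Kozma, On the precision of the spectral profile, ALEA Lat. Am. J.
Probab. Math. Stat. 3 (2007), 321--329.

\bibitem{Ly} T. Lyons, Instability of the Liouville property for quasi-isometric
Riemannian manifolds and reversible Markov chains, J. Differential Geom. 26 (1987),
33--66.

\bibitem{MV} O.A. Manita, A.Yu. Veretennikov, On convergence of 1D Markov diffusions
to heavy-tailed invariant density, arXiv preprint, July 2018.

\bibitem{Mao} Y.-H. Mao, Strong ergodicity for Markov processes by coupling methods,
J. Appl. Probab. 39 (2002), 839--852.

\bibitem{MS} A. Marino, S. Spagnolo, Un tipo di approssimazione dell'operatore
$\sum D_i(a_{ij}(x)D_j)$ con operatori $\sum D_j(\beta(x)D_j)$, Ann. Scuola Norm. Sup.
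Pisa 23 (1969), 657--673.

\bibitem{MX} A. Mijatovi\'c, H. Xie, Tempered Langevin diffusions with
polynomial-tailed targets: explosions, moment thresholds and ergodicity,
arXiv:2610.30024.

\bibitem{Mil} E. Milman, Isoperimetric and concentration inequalities: equivalence
under curvature lower bound, Duke Math. J. 154 (2010), 207--239.

\bibitem{OV} F. Otto, C. Villani, Generalization of an inequality by Talagrand and
links with the logarithmic Sobolev inequality, J. Funct. Anal. 173 (2000), 361--400.

\bibitem{RW} M. R\"ockner, F.-Y. Wang, Supercontractivity and ultracontractivity for
(non-symmetric) diffusion semigroups on manifolds, Forum Math. 15 (2003), 893--921.

\bibitem{Wang} F.-Y. Wang, Logarithmic Sobolev inequalities on noncompact Riemannian
manifolds, Probab. Theory Related Fields 109 (1997), 417--424.

\end{thebibliography}

\end{document}
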